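# Exact Minimax and Adaptive Prediction for Functional Linear Regression with an Arbitrary Square Integrable Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Yuan (2012) showed that the minimax rate of prediction in the functional linear model is set by the eigenvalues of an operator built from the reproducing kernel and the covariance function. They assumed that these eigenvalues decay polynomially and that linear functionals of the predictor have bounded kurtosis. This paper removes both assumptions and determines the risk with its exact constant. To every square integrable process we attach a number $\theta\in[0,1]$, the fraction of variance that its linear functionals must keep outside rare events. The largest minimax risk compatible with given eigenvalue bounds is asymptotically Pinsker's risk with sample size $\theta n$ in place of $n$. As a result, the eigenvalues guarantee the classical rate if and only if the $L_1$ and $L_2$ norms of linear functionals are equivalent. For every other process they do not even guarantee uniform consistency. We also give a data-driven regularization predictor that attains the classical rate whenever $\theta>0$, and under a still weaker condition when the kernel is fixed.

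**Keywords:** Adaptive prediction, functional linear model, minimax risk, Pinsker constant, reproducing kernel Hilbert space, small-ball condition.

## 1 Introduction

Predicting a scalar outcome from a random curve is a basic task of functional data analysis (Ramsay and Silverman, 2005). The standard tool is the functional linear model
$$Y=\alpha_0+\int_{\mathcal T}X(t)\beta_0(t)\,dt+\epsilon=\eta_0(X)+\epsilon. \tag{1}$$
Here $\mathcal T$ is a compact interval, $\mathbb E\int X^2<\infty$, $\mathbb E(\epsilon\mid X)=0$ and $\mathbb E(\epsilon^2\mid X)\le\sigma^2$. A rule $\hat\eta$ built from $n$ independent copies of $(X,Y)$ is judged by its excess risk
$$\mathcal E(\hat\eta)=\mathbb E^*[\hat\eta(X^*)-\eta_0(X^*)]^2,$$
where $\mathbb E^*$ integrates over a new curve $X^*$.

Suppose that $\beta_0$ lies in the ball of radius $R$ of a reproducing kernel Hilbert space $\mathcal H(K)$, and let $C$ be the covariance function of $X$. Cai and Yuan (2012) proved that the minimax rate is $n^{-2r/(2r+1)}$ when the eigenvalues of $L_{K^{1/2}CK^{1/2}}$ are of order $k^{-2r}$ and
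$$\mathbb E\Big(\int Xb\Big)^4\le c\Big\{\mathbb E\Big(\int Xb\Big)^2\Big\}^2\qquad\text{for all } b\in\mathcal L_2(\mathcal T). \tag{2}$$
Condition (2) does not involve $K$. Their theorem thus says that, for such a process, the eigenvalues control the risk whatever the kernel is.

Later work has treated smoother slopes and other regularizers, under (2) or for bounded predictors (Gupta, Sivananthan and Sriperumbudur, 2024; see also Tong and Ng, 2018, and Mourtada and Rosasco, 2022). Yan and Yao (2026) treat discretely observed curves. Meister (2011) found sharp constants for estimating the slope when smoothness is measured in the eigenbasis of $C$.

In general regression problems, small-ball conditions are known to be sufficient substitutes for (2) at the level of rates (Mendelson, 2015; Lecué and Mendelson, 2017). Mourtada (2022) relates them to the minimax risk of unconstrained finite-dimensional regression. The closest result for arbitrary designs is that of Pathak, Wainwright and Xiao (2024). They determine the minimax risk over an ellipsoid within a constant factor, by a variational formula involving the random Gram matrix. These results do not say for which processes the eigenvalues control the risk, or what risk they guarantee.

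The answer cannot be read from $C$. Consider Brownian motion, a compensated Poisson process, and a jump diffusion that draws half of its variance from jumps, all scaled to have covariance $\min(s,t)$. Only the first satisfies (2). It will turn out that, in the worst case over kernels with given eigenvalue bounds, the jump diffusion needs asymptotically twice as many observations as Brownian motion. For the Poisson process no sample size suffices.

The quantity behind this is the following. Write $\zeta_b=\int(X-\mathbb EX)b$ and define
$$\theta(M)=\inf\big\{\mathbb E\min(\zeta_b^2,M):\ \mathbb E\zeta_b^2=1\big\},\qquad \theta=\lim_{M\to\infty}\theta(M). \tag{3}$$
Let $\mathcal M_n(K)$ be the minimax expected excess risk. For every process whose covariance has infinite rank and every $r>1/2$, we prove that
$$\lim_{n\to\infty}n^{\frac{2r}{2r+1}}\sup_K\mathcal M_n(K)=\{(2r+1)R^2\}^{\frac1{2r+1}}\Big\{\frac{r\sigma^2}{(r+1)\,\theta}\Big\}^{\frac{2r}{2r+1}}, \tag{4}$$
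where the supremum is over kernels for which the $k$th eigenvalue is at most $k^{-2r}$. The right side is infinite when $\theta=0$. A corresponding formula holds for every summable sequence of eigenvalue bounds. When $\theta>0$ we also obtain the exact asymptotic risk for each single kernel.

Section 2 gives the matching lower and upper bounds. Section 3 constructs the adaptive predictor. Section 4 works out examples, and Section 5 discusses the scope of the results. Proofs are in Section 6, with auxiliary lemmas proved in the Appendix.

## 2 Exact Minimax Risk

The law of $X$ and the numbers $R,\sigma>0$ are fixed in this section. We assume only that $\mathbb E\int X^2<\infty$ and that $C$ has infinite rank. If the rank is finite, the model is parametric.

### 2.1 Notation and definitions

A kernel is a continuous, symmetric, nonnegative definite function $K$ on $\mathcal T^2$. Let $L_K$ be its integral operator and $\|\cdot\|_K$ the norm of $\mathcal H(K)$. The square root $L_{K^{1/2}}$ maps $(\ker L_K)^\perp$ isometrically onto $\mathcal H(K)$. The operator $T=L_{K^{1/2}}L_CL_{K^{1/2}}$ has summable eigenvalues $s_1^K\ge s_2^K\ge\cdots\ge0$, with orthonormal eigenfunctions $\varphi_k$. For $b=L_{K^{1/2}}f$ we have $\mathbb E\zeta_b^2=\langle f,Tf\rangle\le s_1^K\|b\|_K^2$.

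When $s_k^K>0$, put $b_k=(s_k^K)^{-1/2}L_{K^{1/2}}\varphi_k$ and $\zeta_k=\zeta_{b_k}$. The $\zeta_k$ are centered and orthonormal, and $\|\sum_k a_kb_k\|_K^2=\sum_k a_k^2/s_k^K$. If $\|\beta_0\|_K\le R$, then
$$\eta_0(X)=\mathbb EY+\sum_k a_k\zeta_k,\qquad \sum_k a_k^2/s_k^K\le R^2. \tag{5}$$

Let $\mathcal P(K)$ be the set of models (1) with $\alpha_0\in\mathbb R$ and $\|\beta_0\|_K\le R$. Define
$$\mathcal M_n(K)=\inf_{\hat\eta}\sup_{\mathcal P(K)}\mathbb E\,\mathcal E(\hat\eta),$$
where $\hat\eta$ need not be linear. All our lower bounds use independent $N(0,\sigma^2)$ noise, so the results also hold for that smaller model.

Call a sequence $s=(s_k)$ *admissible* if it is positive, nonincreasing and summable. Let $\mathcal K(s)$ be the set of kernels with $s_k^K\le s_k$ for all $k$. The risk of Pinsker (1980) at noise variance $v$ is
$$\Pi_s(v)=\min_{\nu>0}\Big\{R^2\nu+v\sum_k\big(1-\sqrt{\nu/s_k}\big)_+^2\Big\}. \tag{6}$$
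It satisfies
$$\Pi_s(cv)\le c\,\Pi_s(v)\ \text{ for }c\ge1,\qquad \Pi_s(v)/v\to\infty\ \text{ as }v\to0. \tag{7}$$
The second property holds because the sum in (6) diverges as $\nu\to0$. At the minimizer, the weights $c_k=(1-\sqrt{\nu/s_k})_+$ satisfy the first order condition
$$R^2\nu=v\sum_kc_k(1-c_k),\qquad\text{and hence}\qquad \Pi_s(v)=v\sum_kc_k. \tag{8}$$
For $s_k=k^{-2r}$, replacing the sums by integrals gives the familiar equivalence
$$\Pi_s(v)\sim\{(2r+1)R^2\}^{1/(2r+1)}\{rv/(r+1)\}^{2r/(2r+1)}.$$

Let $\mathcal Z$ be the closure of $\{\zeta_b\}$ in $L_2(\mathbb P)$. The map $\zeta\mapsto\mathbb E\min(\zeta^2,M)$ is continuous. Hence the infimum in (3) is unchanged if it is taken over all unit vectors of $\mathcal Z$, or only over continuous $b$. Two cases deserve comment.

First, $\theta>0$ if and only if
$$(\mathbb E\zeta_b^2)^{1/2}\le c\,\mathbb E|\zeta_b|\qquad\text{for some } c \text{ and all } b. \tag{9}$$
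Indeed, for a unit vector $\zeta$,
$$(\mathbb E|\zeta|-M^{-1/2})_+^2\le\mathbb E\min(\zeta^2,M)\le M^{1/2}\,\mathbb E|\zeta|.$$
Condition (9) is a form of the small-ball condition.

Second, $\theta=1$ if and only if the squares of the unit vectors of $\mathcal Z$ are uniformly integrable. This is the case under (2). The centering causes no difficulty, because equivalence of the $L_4$ and $L_2$ norms on a closed subspace persists when the constants are added to it.

### 2.2 Minimax lower bound

**Theorem 1** *Let $s$ be admissible.*

*(i) If $\theta>0$, then*
$$\liminf_{n\to\infty}\frac{\sup_{K\in\mathcal K(s)}\mathcal M_n(K)}{\Pi_s(\sigma^2/(\theta n))}\ge1.$$

*(ii) If $\theta=0$, then for every $n$,*
$$\sup_{K\in\mathcal K(s)}\mathcal M_n(K)\ge R^2s_1\qquad\text{and}\qquad\sup_{K\in\mathcal K(s)}\inf_{\hat\eta}\sup_{\mathcal P(K)}\mathbb P\{\mathcal E(\hat\eta)\ge R^2s_1\}\ge\tfrac12.$$

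*(iii) For any value of $\theta$, every kernel with $s^K=s$ satisfies $\liminf_n\mathcal M_n(K)/\Pi_s(\sigma^2/n)\ge1$.*

Part (iii) supplies a constant for the lower bound of Cai and Yuan (2012). Parts (i) and (ii) reflect a different obstacle. The excess risk counts all of the variance of a linear functional, while the training sample sees only the part that lies outside events of probability much smaller than $1/n$. The main step of the proof shows that the worst fraction $\theta$ is approached in arbitrarily many orthogonal directions at once.

### 2.3 Minimax upper bound

Let $d$ be the number of $k$ with $s_k^K>1/n$. Let $\mathbf Z$ be the $n\times d$ matrix with entries $\zeta_k(X_i)$, and put $G=\mathbf Z^{\mathsf T}\mathbf Z$. Given a $d\times n$ matrix $\mathbf A$ computed from the curves, let $\hat a$ be the projection of $\mathbf A(Y_i-\bar Y)_{i\le n}$ onto the centered Euclidean ball of radius $R(s_1^K)^{1/2}$. Define
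$$\hat\eta_{\mathbf A}=\bar Y+\sum_{k\le d}\hat a_k\zeta_k.$$

We choose $\mathbf A$ to shrink the least squares coefficients. Put $c_k(\nu)=(1-\sqrt{\nu/s_k^K})_+$, and let $\hat\nu\ge0$ minimize
$$R^2\nu+\sigma^2\sum_{k\le d}(G^{-1})_{kk}\,c_k(\nu)^2. \tag{10}$$
Let $\hat\eta_{\rm P}$ be the predictor with $\mathbf A=\operatorname{diag}(c_k(\hat\nu))\,G^{-1}\mathbf Z^{\mathsf T}$, taking $\mathbf A=0$ if $G$ is singular. It uses $R$, $\sigma$ and the mean and covariance of $X$. It does not use $\theta$.

**Theorem 2** *If $s$ is admissible and $\theta>0$, then*
$$\limsup_{n\to\infty}\ \sup_{K\in\mathcal K(s)}\ \sup_{\mathcal P(K)}\frac{\mathbb E\,\mathcal E(\hat\eta_{\rm P})}{\Pi_s(\sigma^2/(\theta n))}\le1.$$

The constant predictor $\bar Y$ always has risk at most $R^2s_1+(R^2s_1+\sigma^2)/n$. Combining this with Theorems 1 and 2 gives our main result.

**Corollary 1** *For every process $X$ and every admissible $s$, as $n\to\infty$,*
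$$\sup_{K\in\mathcal K(s)}\mathcal M_n(K)\sim\begin{cases}\Pi_s\big(\sigma^2/(\theta n)\big),&\theta>0,\\ R^2s_1,&\theta=0.\end{cases}$$
*In particular (4) holds. For $s_k=k^{-2r}$, the following are equivalent: condition (9); the rate $n^{-2r/(2r+1)}$ is attainable uniformly over $\mathcal K(s)$; the minimax risk tends to zero uniformly over $\mathcal K(s)$.*

Thus (9) is the necessary and sufficient replacement for (2). Necessity holds for each individual process, even when its law is known to the statistician.

For a single kernel with $s^K=s$, Theorems 1 and 2 place $\mathcal M_n(K)$ asymptotically between $\Pi_s(\sigma^2/n)$ and $\Pi_s(\sigma^2/(\theta n))$. Its exact position can also be given, though less explicitly. For nonnegative definite matrices write
$$V(\Lambda,H)=(I+\Lambda H)^{-1}\Lambda,$$
which equals $(\Lambda^{-1}+H)^{-1}$ when $\Lambda$ is invertible. Let $\mathcal S_d$ be the set of $d\times d$ matrices $\Lambda\succeq0$ with $\sum_k\Lambda_{kk}/s_k^K\le R^2$, and put
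$$\Phi_n(K)=\max_{\Lambda\in\mathcal S_d}\mathbb E\operatorname{tr}V(\Lambda,G/\sigma^2).$$

**Theorem 3** *If $\theta>0$ and $s_k^K>0$ for all $k$, then $\mathcal M_n(K)/\Phi_n(K)\to1$.*

The functional $\Phi_n$ and the associated linear estimator are due to Pathak, Wainwright and Xiao (2024). Their general bounds match within a constant factor, which they sharpen in particular cases. Theorem 3 shows that the factor tends to one for every process satisfying (9).

## 3 Adaptive Prediction

We now turn to a predictor that needs only the data and $K$. Its analysis uses a version of (9) that takes the kernel into account: for some $M>0$ and $0<\vartheta\le1$,
$$\mathbb E\min\big(\zeta_b^2,\,M\|b\|_K^2\big)\ge\vartheta\,\mathbb E\zeta_b^2\qquad\text{for all }b\in\mathcal H(K). \tag{11}$$
If $\theta(M_0)>0$, then (11) holds throughout $\mathcal K(s)$ with $M=M_0s_1$ and $\vartheta=\theta(M_0)$. Since $\min(x,y)\ge x-x^2/(4y)$, it also holds with $M=c/2$ and $\vartheta=1/2$ whenever
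$$\mathbb E\zeta_b^4\le c\,\|b\|_K^2\,\mathbb E\zeta_b^2\qquad\text{for all }b\in\mathcal H(K). \tag{12}$$
Both (2) and boundedness of $\int X^2$ imply (12). So (11) covers both of the usual assumptions, neither of which implies the other.

Let $m=\lfloor n/3\rfloor$. To remove the intercept, form the differences $\tilde X_i=X_{2i}-X_{2i-1}$ and $\tilde Y_i=Y_{2i}-Y_{2i-1}$ for $i\le m$. Following the idea of Cai and Yuan (2012), we read the penalty from a Gram matrix. Let $\hat s_1,\dots,\hat s_m$ be the eigenvalues of the matrix with entries $\iint\tilde X_i(s)K(s,t)\tilde X_j(t)\,ds\,dt$, and set
$$\hat\mu=\min\Big\{\mu\in\{1,2,4,\dots\}:\ \sum_{i\le m}\frac{\hat s_i}{\hat s_i+\mu}\le\mu\Big\},$$
$$\hat\beta=\operatorname*{argmin}_{b\in\mathcal H(K)}\Big\{\sum_{i\le m}\Big(\tilde Y_i-\int\tilde X_ib\Big)^2+\hat\mu\|b\|_K^2\Big\}.$$
With $\bar X'$ and $\bar Y'$ the means of the other $n-2m$ observations, define
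$$\hat\eta_{\rm ad}(x)=\bar Y'+\int(x-\bar X')\hat\beta.$$
Write $N(\lambda)=\sum_ks_k^K/(s_k^K+\lambda)$.

**Theorem 4** *Under (11), for every $n\ge3$,*
$$\sup_{\mathcal P(K)}\mathbb E\,\mathcal E(\hat\eta_{\rm ad})\le\frac{100\,(1+M+2s_1^K)(R^2+\sigma^2)}{\vartheta}\ \inf_{\lambda>0}\Big\{\lambda+\frac{1+N(\lambda)}n\Big\}.$$

If $s_k^K=O(k^{-2r})$ with $r>1/2$, then $N(\lambda)=O(\lambda^{-1/(2r)})$ and the bound is of order $n^{-2r/(2r+1)}$. By Corollary 1, this one predictor attains the classical rate uniformly over kernels for every process for which any predictor does. The adaptive theorem of Cai and Yuan (2012) assumes (2) together with a sub-Gaussian tail for $\|L_{K^{1/2}}X\|$, and it holds in probability. Theorem 4 needs neither assumption and holds in expectation at each sample size.

## 4 Examples

We use Anderson's (1955) inequality here and in the proofs: if $W$ is a centered Gaussian vector and $W'$ is independent of it, then $\|W+W'\|$ is stochastically at least as large as $\|W\|$.

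It gives a way to compute $\theta$. If every $\zeta_b$ of variance one is the sum of an $N(0,\theta_0)$ variable and an independent variable, then $\theta\ge\theta_0$. If, in addition, some sequence of unit vectors in $\mathcal Z$ converges in distribution to $N(0,\theta_0)$, then $\theta=\theta_0$.

### 4.1 Lévy processes

Let $X=aW+J$ on $[0,1]$, where $W$ is Brownian motion and $J$ is an independent centered pure-jump Lévy process. Write $m_q$ for the $q$th absolute moment of its Lévy measure, and assume $0<a^2+m_2<\infty$. Then
$$\theta=\frac{a^2}{a^2+m_2}.$$
The lower bound holds because $W$ and $J$ have proportional covariances.

For the upper bound, $X(t)\in\mathcal Z$ by mean square continuity, so it suffices to show that $J(t)/\sqrt t\to0$ in probability as $t\to0$. Jumps larger than $\delta$ occur before time $t$ with probability $O(t)$, and their compensator is $O(t)$. The remaining jumps contribute to $J(t)/\sqrt t$ a variance that does not depend on $t$ and vanishes with $\delta$. This proves the formula and the claims made in the introduction.

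If $m_4<\infty$ and $h(u)=\int_u^1b$, then
$$\mathbb E\zeta_b^2=(a^2+m_2)\int h^2,\qquad \mathbb E\zeta_b^4=3(\mathbb E\zeta_b^2)^2+m_4\int h^4.$$
Since $h^2\le\|b\|_K^2\max_tK(t,t)$, condition (12) holds for each fixed kernel. Theorem 4 therefore covers the Poisson process, which is unbounded and violates (9). By Corollary 1, the constant must then depend on more than the eigenvalue bounds.

### 4.2 A single kernel attaining the worst case

Let $\psi_k(t)=\sqrt2\cos(k\pi t)$, $r_1,r_2>1/2$ and $0<\theta_0\le1$. Put
$$K(s,t)=\sum_kk^{-2r_1}\psi_k(s)\psi_k(t),\qquad X=\sum_kk^{-r_2}\big(\sqrt{\theta_0}\,g_k+\sqrt{1-\theta_0}\,J_k\big)\psi_k.$$
All variables are independent and the $g_k$ are standard normal. The variable $J_k$ equals $\pm2^{k/2}$ with probability $2^{-k-1}$ each, and is zero otherwise. Then $\theta=\theta_0$ and $s_k^K=k^{-2r}$ with $r=r_1+r_2$.

Take $j=\lceil2\log_2n\rceil$, and let $A$ be the event that $J_k\ne0$ for some $k>j$. Condition (15) of Section 6.1 holds with $\vartheta=\theta_0$. By (16) and Theorem 2, $\mathcal M_n(K)\sim\Pi_{s^K}(\sigma^2/(\theta_0n))$. The risk is thus $\theta_0^{-2r/(2r+1)}$ times the risk for the Gaussian process with the same covariance, although $K$ is fixed and perfectly aligned with $C$.

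### 4.3 Sharpness of the fourth moment condition

Conditions (2) and (12) correspond to $p=2$ and $p=1$ in
$$\mathbb E\zeta_b^4\le c\,\|b\|_K^{4-2p}(\mathbb E\zeta_b^2)^p. \tag{13}$$
For no $p\in[0,1)$ does the classical rate hold uniformly over processes satisfying (13) with $c=6$ and $s_k^K\le k^{-2r}$.

To see this, fix $K$ of infinite rank, with orthonormal eigenfunctions $e_k$ for its positive eigenvalues. Let $D=\lceil n^{1/(2r(2-p)+1)}\rceil$, $\pi_0=D/(2n)$ and $\tau=D^{-2r}$. Choose $X$ so that
$$L_{K^{1/2}}X=(\tau/\pi_0)^{1/2}B\sum_{k\le D}g_ke_k,$$
where $B$ is Bernoulli($\pi_0$) and independent of the standard normal $g_k$. Then $s_k^K\le k^{-2r}$. Also (13) holds with $c=6$, because $\mathbb E\zeta_b^4=3(\mathbb E\zeta_b^2)^2/\pi_0$ and $\tau^{2-p}\le2\pi_0$.

Take $\beta_0=L_{K^{1/2}}f_0$, with $f_0$ uniform on the sphere of radius $R$ in the span of $e_1,\dots,e_D$. The data depend on $f_0$ only through its projection onto an independent random subspace of mean dimension at most $D/2$. The orthogonal component is conditionally symmetric and has mean squared norm at least $R^2/2$. The Bayes risk is therefore at least $\tau R^2/2$. This is of order $n^{-2r/(2r(2-p)+1)}$, which is slower than the classical rate.

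## 5 Discussions

In the worst case over kernels, the law of the predictor affects the first order risk through the single number $\theta$. Bounded kurtosis forces $\theta=1$, so this dependence cannot be seen under (2).

The least favorable kernel in Theorem 1 may vary with $n$. Some uniformity of this kind is unavoidable in a converse that covers every process, as the Poisson example shows. Fixed kernels are treated by Theorems 3 and 4, and Section 4.2 shows that a fixed kernel can attain the worst case for every $\theta>0$.

The sharp predictor of Theorem 2 uses the covariance function, while the predictor of Theorem 4 is shown to attain only the rate. We have not determined the exact constant when the covariance is unknown and $\theta<1$.

## 6 Proofs

The matrix $V(\Lambda,H)$ is symmetric, increasing in $\Lambda$ and decreasing in $H$. It satisfies $0\preceq V\preceq\Lambda$, and $V\preceq H^{-1}$ if $H$ is invertible. Moreover, for $c>0$,
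$$V(c\Lambda,H/c)=cV(\Lambda,H),\qquad V(\Lambda,H)-V(\Lambda',H)=(I+\Lambda H)^{-1}(\Lambda-\Lambda')(I+H\Lambda')^{-1}. \tag{14}$$
These facts are immediate for invertible $\Lambda,\Lambda'$ and extend by continuity.

### 6.1 Proof of Theorem 1

We start from a nonasymptotic form of Pinsker's Gaussian prior argument.

**Lemma 1** *Suppose $s_D^K>0$, and let $H$ be the $D\times D$ matrix with entries $\sigma^{-2}\sum_{i\le n}\zeta_k(X_i)\zeta_l(X_i)$. For $\Lambda\in\mathcal S_D$, $u>0$ and $0<\gamma<1/4$,*
$$\mathcal M_n(K)\ge(1-4\gamma)\,\mathbb E\operatorname{tr}V(\Lambda,H+I/u)-2u\gamma^{-3}.$$

Fix $\vartheta\in(0,1]$ and put $v=\sigma^2/(\vartheta n)$. Let $c_k$ be the weights in (8), and let $D$ be the number of positive ones. Suppose that for each $n$ we have a kernel $K_n$ with $s_k^{K_n}=s_k$ for $k\le D$, an event $A$ and an integer $j\ge0$ such that
$$\mathbb P(A)\le n^{-2},\qquad \mathbb E\zeta_k^21_{A^c}\le\vartheta+n^{-2}\ \text{ for }j<k\le D,\qquad jv=o(\Pi_s(v)). \tag{15}$$
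We claim that
$$\liminf_{n\to\infty}\mathcal M_n(K_n)/\Pi_s(v)\ge1. \tag{16}$$

Take $\Lambda$ diagonal with $\Lambda_{kk}=vc_k/(1-c_k)$, and take $u=v/\gamma$. Since $\Lambda_{kk}/s_k=vc_k(1-c_k)/\nu$, (8) shows that $\Lambda\in\mathcal S_D$.

Let $B$ be the event that $A$ occurs for none of the $n$ observations. Then $\mathbb P(B)\ge1-1/n$. For large $n$ and all $j<k\le D$,
$$\mathbb E(H_{kk}\mid B)=\frac{n\,\mathbb E\zeta_k^21_{A^c}}{\sigma^2\,\mathbb P(A^c)}\le\frac{1+\gamma}v.$$
Every positive definite matrix $Q$ satisfies $(Q^{-1})_{kk}\ge1/Q_{kk}$. Together with Jensen's inequality given $B$, this yields
$$\mathbb E\operatorname{tr}V(\Lambda,H+I/u)\ge\mathbb P(B)\sum_{j<k\le D}\Big(\frac1{\Lambda_{kk}}+\frac{1+2\gamma}v\Big)^{-1}\ge\frac{1-1/n}{1+2\gamma}\,\{\Pi_s(v)-jv\}.$$
The last step uses $(1/\Lambda_{kk}+1/v)^{-1}=vc_k$ and (8). By Lemma 1 and (7), the lower limit in (16) is at least $(1-4\gamma)/(1+2\gamma)$. Letting $\gamma\to0$ proves the claim.

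Part (iii) is the case $\vartheta=1$, $A=\emptyset$, $j=0$. The other parts need the next lemma. Its proof draws on the method of Kadec and Pełczyński (1962) for extracting sequences that concentrate on small sets.

**Lemma 2** *For every $D\ge1$ and $\delta>0$ there are continuous functions $b_1,\dots,b_D$ and an event $A$ such that $\zeta_{b_1},\dots,\zeta_{b_D}$ are orthonormal, $\mathbb P(A)\le\delta$, and $\mathbb E\zeta_{b_k}^21_{A^c}\le\theta+\delta$ for all $k\le D$.*

Given these functions, let $K(t,t')=\sum_{k\le D}s_kb_k(t)b_k(t')$. The $b_k$ are linearly independent, so the functions $\sqrt{s_k}\,b_k$ form an orthonormal basis of $\mathcal H(K)$. In this basis the form $b\mapsto\mathbb E\zeta_b^2$ is diagonal, with entries $s_1,\dots,s_D$. Hence $K\in\mathcal K(s)$, and the $b_k$ serve as the functions of that name in Section 2.1. Taking $\delta=n^{-2}$ gives (15) with $\vartheta=\theta$ and $j=0$. This proves (i).

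For (ii), take $D=1$ and $a=R\sqrt{s_1}$. Let $P_\pm$ be the laws of the sample when $\eta_0=\pm a\zeta_1$. Given the curves, their total variation distance is at most $\min\{1,a\sigma^{-1}(\sum_i\zeta_1(X_i)^2)^{1/2}\}$. The unconditional distance is therefore at most
$$\Delta=n\delta+a\sigma^{-1}\sqrt{n\delta}.$$

For any predictor, $\mathcal E(\hat\eta)\ge(\hat a\mp a)^2$ under $P_\pm$, where $\hat a=\mathbb E^*\hat\eta(X^*)\zeta_1(X^*)$. The two squares have sum at least $2a^2$. Integrating against $\min(dP_+,dP_-)$ shows that the average of the two risks is at least $a^2(1-\Delta)$. Likewise, the average of the two probabilities of $\{\mathcal E(\hat\eta)\ge a^2\}$ is at least $(1-\Delta)/2$. Let $\delta\to0$. ∎

### 6.2 Proof of Theorem 2

We need a lower bound on the Gram matrix. Bounds of this kind are known (Yaskov, 2014; Koltchinskii and Mendelson, 2015), and the truncated second moment $\theta(M)$ appears in Yaskov's work. A short proof is included in the Appendix.

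**Lemma 3** *For $M,x>0$, with probability at least $1-\exp(-2nx^2/M^2)$,*
$$G/n\succeq\big\{\theta(M)-4\sqrt{Md/n}-x\big\}I.$$

Fix $0<\vartheta<\theta$ and let $F=\{G\succeq\vartheta nI\}$. For $K\in\mathcal K(s)$ we have $d/n\le\sum_k\min(s_k,1/n)\to0$. Choose $M$ with $\theta(M)>\vartheta$. Lemma 3 then gives $\mathbb P(F^c)\le e^{-cn}$ for some $c>0$ and all large $n$. This bound, and the $O(\cdot)$ terms below, are uniform over $\mathcal K(s)$ and $\mathcal P(K)$.

Write $a=(a_1,\dots,a_d)$ for the leading coefficients in (5). Then
$$(Y_i-\bar Y)_{i\le n}=\mathbf Za+\boldsymbol\epsilon+\boldsymbol\rho,\qquad\rho_i=\sum_{k>d}a_k\zeta_k(X_i)+\mathbb EY-\bar Y.$$
We have $\sum_{k>d}a_k^2\le R^2/n$ and $\operatorname{Var}\bar Y\le(R^2s_1+\sigma^2)/n$. Hence $\mathbb E\|\boldsymbol\rho\|^2=O(1)$, and
$$\mathbb E\,\mathcal E(\hat\eta_{\mathbf A})=\mathbb E\|\hat a-a\|^2+O(1/n).$$
The vector $a$ lies in the ball onto which we project. The projection therefore does not increase the error, and it ensures $\|\hat a-a\|^2\le4R^2s_1$ on $F^c$. Thus, if $\|\mathbf A\|_{\rm op}^2\le1/(\vartheta n)$ on $F$, Minkowski's inequality gives
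$$\{\mathbb E\,\mathcal E(\hat\eta_{\mathbf A})\}^{1/2}\le\big\{\mathbb E\|\mathbf A(\mathbf Za+\boldsymbol\epsilon)-a\|^21_F\big\}^{1/2}+O(n^{-1/2}). \tag{17}$$

The matrix defining $\hat\eta_{\rm P}$ satisfies this norm bound, since $0\le c_k(\hat\nu)\le1$ and $\|G^{-1}\mathbf Z^{\mathsf T}\|_{\rm op}^2=\|G^{-1}\|_{\rm op}$.

Now condition on the curves and work on $F$. The squared bias of $\mathbf A(\mathbf Za+\boldsymbol\epsilon)$ is $\sum_k\{1-c_k(\hat\nu)\}^2a_k^2\le R^2\hat\nu$. Its total variance is at most $\sigma^2\sum_k(G^{-1})_{kk}c_k(\hat\nu)^2$. The sum of these two bounds is the minimum of (10). Because $(G^{-1})_{kk}\le1/(\vartheta n)$ and $s_k^K\le s_k$, this minimum is at most
$$\Pi_s\big(\sigma^2/(\vartheta n)\big)\le(\theta/\vartheta)\,\Pi_s\big(\sigma^2/(\theta n)\big).$$
By (7), the remainder in (17) is negligible. Letting $\vartheta\uparrow\theta$ completes the proof. ∎

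### 6.3 Proof of Theorem 3

Keep $\vartheta$ and $F$ as above, with $s=s^K$, and put $H=G/\sigma^2$. By compactness and bounded convergence, some $\Lambda\in\mathcal S_d$ attains $\Phi_n(K)$. Write $V=V(\Lambda,H)$, so that $\operatorname{tr}V\le R^2s_1$.

For the lower bound, apply Lemma 1 with $u=\sigma^2/(\gamma\vartheta n)$. On $F$ we have $H+I/u\preceq(1+\gamma)H$. Monotonicity and (14) then give $V(\Lambda,H+I/u)\succeq V/(1+\gamma)$. Hence, for fixed $\gamma$,
$$\mathcal M_n(K)\ge\frac{1-4\gamma}{1+\gamma}\,\Phi_n(K)-O(1/n).$$

For the upper bound, take $\mathbf A=V\mathbf Z^{\mathsf T}/\sigma^2$ and put $Q=I-VH=(I+\Lambda H)^{-1}$. Then $V=Q\Lambda Q^{\mathsf T}+VHV$. It follows that $\sigma^2\mathbf A\mathbf A^{\mathsf T}=VHV\preceq V$. On $F$ this is at most $H^{-1}$, so (17) applies. Furthermore,
$$\mathbb E\|\mathbf A(\mathbf Za+\boldsymbol\epsilon)-a\|^2\le\mathbb E\{\|Qa\|^2+\operatorname{tr}VHV\}=\Phi_n(K)+\mathbb E\operatorname{tr}Q(aa^{\mathsf T}-\Lambda)Q^{\mathsf T}.$$

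We show that the last expectation is not positive. For $0<x<1$, the matrix $\Lambda_x=(1-x)\Lambda+xaa^{\mathsf T}$ belongs to $\mathcal S_d$. So the quotient $x^{-1}\operatorname{tr}\{V(\Lambda_x,H)-V\}$ has nonpositive mean. It is at least $-R^2s_1$, because $V(\Lambda_x,H)\succeq(1-x)V$. By (14), it converges to $\operatorname{tr}Q(aa^{\mathsf T}-\Lambda)Q^{\mathsf T}$ as $x\to0$. Fatou's lemma gives the assertion.

Consequently $\mathcal M_n(K)^{1/2}\le\Phi_n(K)^{1/2}+O(n^{-1/2})$. Since $n\mathcal M_n(K)\to\infty$ by Theorem 1(iii), the two bounds prove the theorem. ∎

### 6.4 Proof of Theorem 4

The argument uses exchangeability as in Forster and Warmuth (2002) and Mourtada and Rosasco (2022). Condition (11) takes the place of their boundedness assumptions. We first show that it survives translation. Put $M'=M+2s_1^K$.

**Lemma 4** *Under (11), $\mathbb E\min\{(\zeta_b+c)^2,M'\|b\|_K^2\}\ge\vartheta\,\mathbb E\zeta_b^2$ for all $c\in\mathbb R$ and $b\in\mathcal H(K)$.*

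Let $Z_i=L_{K^{1/2}}\tilde X_i$ for $i\le m$, and let $z=Z_{m+1}$ be a further copy, independent of the data. Write $S_k=\sum_{i\le k}Z_i\otimes Z_i$ and $\beta_0=L_{K^{1/2}}f_0$ with $\|f_0\|\le R$. With $\mu=\hat\mu$, we have $\hat\beta-\beta_0=L_{K^{1/2}}g$, where
$$g=(S_m+\mu)^{-1}\Big(\sum_{i\le m}\tilde\epsilon_iZ_i-\mu f_0\Big).$$
Given the curves, the differenced errors $\tilde\epsilon_i$ are independent and centered, with variance at most $2\sigma^2$. Apply Lemma 4 conditionally on the data and on one of the two curves that form $z$. This gives
$$\vartheta\,\mathbb E\langle g,Tg\rangle\le\mathbb E\min\{\langle z,g\rangle^2,M'\|g\|^2\}. \tag{18}$$

We next control the effect of adding $z$ to the sample. Let $N_k(x)=\operatorname{tr}S_k(S_k+x)^{-1}$. Then $\mu$ is the least element of $\{1,2,4,\dots\}$ with $N_m(\mu)\le\mu$. Define $\mu'$ in the same way from $N_{m+1}$. It is a symmetric function of $Z_1,\dots,Z_{m+1}$. By the Sherman–Morrison formula,
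$$N_{m+1}(x)-N_m(x)=\frac{x\|(S_m+x)^{-1}z\|^2}{1+\langle z,(S_m+x)^{-1}z\rangle}\in[0,1].$$
Thus $\mu\le\mu'$ and $N_{m+1}(2\mu)\le\mu+1\le2\mu$. It follows that $\mu\in\{\mu'/2,\mu'\}$.

Put $\kappa=\mathbb E\mu'/(m+1)$ and $h=\langle z,(S_m+\mu)^{-1}z\rangle$. The same formula gives
$$(S_m+\mu)^{-1}z=(1+h)(S_{m+1}+\mu)^{-1}z.$$
Therefore, by exchangeability,
$$\mathbb E\min(h,1)\le2\,\mathbb E\frac h{1+h}\le4\,\mathbb E\langle z,(S_{m+1}+\mu')^{-1}z\rangle=\frac{4\,\mathbb EN_{m+1}(\mu')}{m+1}\le4\kappa. \tag{19}$$

Let $e=\mu\langle z,(S_m+\mu)^{-1}f_0\rangle$. On $\{h\le1\}$,
$$e^2\le4\sum_{x\in\{\mu'/2,\,\mu'\}}x^2\langle z,(S_{m+1}+x)^{-1}f_0\rangle^2.$$
Exchangeability and the operator bound $x^2S(S+x)^{-2}\preceq x/4$ yield
$$\mathbb E\,e^21_{\{h\le1\}}\le\tfrac32R^2\kappa. \tag{20}$$

Given all the curves, the mean of $\langle z,g\rangle^2$ is at most $e^2+2\sigma^2h$. The mean of $\|g\|^2$ is at most $R^2+2\sigma^2N_m(\mu)/\mu\le R^2+2\sigma^2$. In (18), use the first term of the minimum when $h\le1$ and the second when $h>1$. By (19) and (20),
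$$\vartheta\,\mathbb E\langle g,Tg\rangle\le\big\{\tfrac32R^2+8\sigma^2+4M'(R^2+2\sigma^2)\big\}\kappa\le8(1+M')(R^2+\sigma^2)\kappa.$$

It remains to bound $\kappa$. For every $x>0$ we have $\mu'\le2\max\{1,x,N_{m+1}(x)\}$. Take $x=2(m+1)\lambda$, and recall that $\mathbb ES_{m+1}=2(m+1)T$. Compute the trace in an eigenbasis of $T$, and apply Jensen's inequality to the concave function $y/(y+x)$, first spectrally and then in expectation. This gives $\mathbb EN_{m+1}(x)\le N(\lambda)$. Since $m+1>n/3$,
$$\kappa\le6\Big\{\lambda+\frac{1+N(\lambda)}n\Big\}.$$

Finally, the $n'=n-2m\ge n/3$ remaining observations are independent of $g$. Hence
$$\mathbb E\,\mathcal E(\hat\eta_{\rm ad})\le(1+1/n')\,\mathbb E\langle g,Tg\rangle+\sigma^2/n'\le2\,\mathbb E\langle g,Tg\rangle+3\sigma^2/n.$$
The last three displays prove the theorem. ∎

## Appendix – Auxiliary Results

### Proof of Lemma 1

Write $\Lambda=J\Omega J$ with $J=\operatorname{diag}((s_k^K)^{1/2})$, so that $\operatorname{tr}\Omega\le R^2$. Obtain $\Omega'$ by setting to zero the eigenvalues of $\Omega$ that exceed $\gamma^3R^2$. There are at most $\gamma^{-3}$ of them. Put $\Lambda'=J\Omega'J$.

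Draw $a\sim N(0,(1-\gamma)\Lambda')$ independently of the curves. Take $\beta_0=\sum_ka_kb_k$, and choose the intercept so that $\eta_0=\sum_ka_k\zeta_k$. The variable $\|\beta_0\|_K^2=\|J^{-1}a\|^2$ has mean at most $(1-\gamma)R^2$ and variance at most $2\gamma^3R^4$. By Chebyshev's inequality, $\mathbb P(\|\beta_0\|_K>R)\le2\gamma$.

For any predictor, put $\hat a_k=\mathbb E^*\hat\eta(X^*)\zeta_k(X^*)$. If $\hat\eta$ is not square integrable its loss is infinite, and we set $\hat a=0$. Bessel's inequality gives $\mathcal E(\hat\eta)\ge L:=\|\hat a-a\|^2$.

The posterior law of $a$ is Gaussian with covariance $V((1-\gamma)\Lambda',H)$. This matrix dominates
$$V'=V((1-\gamma)\Lambda',H+I/u)\preceq uI.$$
By Anderson's inequality, given the data, $L$ is stochastically at least $\|N(0,V')\|^2$. The latter has mean $w=\operatorname{tr}V'$ and variance at most $2uw$. Hence
$$\mathbb E\{\min(L,w)\mid\text{data}\}\ge w-\sqrt{2uw}\ge(1-\gamma)w-u/(2\gamma).$$
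Since $w$ depends only on the curves, it is independent of $a$. Therefore
$$\sup_{\mathcal P(K)}\mathbb E\,\mathcal E(\hat\eta)\ge\mathbb E\,L1_{\{\|\beta_0\|_K\le R\}}\ge\mathbb E\min(L,w)-2\gamma\,\mathbb Ew\ge(1-3\gamma)\,\mathbb Ew-u/(2\gamma).$$

The difference $V(\Lambda,H+I/u)-V(\Lambda',H+I/u)$ lies between $0$ and $uI$, and by (14) its rank is at most $\gamma^{-3}$. Also $V'\succeq(1-\gamma)V(\Lambda',H+I/u)$. Thus
$$w\ge(1-\gamma)\operatorname{tr}V(\Lambda,H+I/u)-u\gamma^{-3}.$$
Substituting this bound proves the lemma. ∎

### Proof of Lemma 2

If $\theta=1$, take $A=\emptyset$ and any orthonormal system with continuous $b_k$. One exists because $C$ has infinite rank.

Suppose $\theta<1$. Choose unit vectors $\xi_j$, each of the form $\zeta_b$ with $b$ continuous, such that $\mathbb E\min(\xi_j^2,j)\le\theta+1/j$. The events $A_j=\{\xi_j^2>j\}$ satisfy
$$\mathbb P(A_j)\le1/j,\qquad\mathbb E\xi_j^21_{A_j^c}\le\theta+1/j.$$

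We claim that $\xi_j\to0$ weakly. Let $\xi\in\mathcal Z$ be the weak limit of a subsequence, and put $c=\mathbb E\xi^2$. Since $\mathbb E\xi^21_{A_j}\to0$, along that subsequence
$$\mathbb E(\xi_j-\xi)^2\to1-c,\qquad\limsup_j\mathbb E(\xi_j-\xi)^21_{A_j^c}\le\theta-c.$$
In particular $c\le\theta<1$. Let $\xi_j'$ be $\xi_j-\xi$ normalized to unit variance. For every $M$,
$$\theta(M)\le\limsup_j\big\{\mathbb E\xi_j'^21_{A_j^c}+M\,\mathbb P(A_j)\big\}\le\frac{\theta-c}{1-c}.$$
Letting $M\to\infty$ gives $c(1-\theta)\le0$, so $c=0$. Since bounded sequences in a Hilbert space have weakly convergent subsequences, the claim follows.

Now suppose that $\zeta_{b_1},\dots,\zeta_{b_{k-1}}$ have been chosen. The projection of $\xi_j$ onto their span tends to zero. Hence the normalized residual differs from $\xi_j$ by $o(1)$ in $L_2(\mathbb P)$, and it again has the form $\zeta_b$ with $b$ continuous. Take it as $\zeta_{b_k}$, with $j=j_k$ so large that
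$$\mathbb P(A_{j_k})\le\delta/D\qquad\text{and}\qquad\mathbb E\zeta_{b_k}^21_{A_{j_k}^c}\le\theta+\delta.$$
The event $A=\bigcup_{k\le D}A_{j_k}$ has the required properties. ∎

### Proof of Lemma 3

The function $\phi(y)=\min(y^2,M)$ is $2\sqrt M$-Lipschitz and takes values in $[0,M]$. Let $z_i$ be the $i$th row of $\mathbf Z$, and put
$$W=\sup_{\|a\|=1}\Big\{\mathbb E\phi(\langle a,z_1\rangle)-\frac1n\sum_i\phi(\langle a,z_i\rangle)\Big\}.$$
Each $\langle a,z_1\rangle$ is a unit vector of $\mathcal Z$, so $G/n\succeq\{\theta(M)-W\}I$.

Let $w_i$ be independent random signs. The symmetrization and contraction inequalities (Boucheron, Lugosi and Massart, 2013, Chapter 11) give
$$\mathbb EW\le4\sqrt M\ \mathbb E\Big\|\frac1n\sum_iw_iz_i\Big\|\le4\sqrt{Md/n}.$$
Changing one observation changes $W$ by at most $M/n$. The bounded differences inequality then gives $\mathbb P(W>\mathbb EW+x)\le\exp(-2nx^2/M^2)$. ∎

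### Proof of Lemma 4

By homogeneity we may assume $\|b\|_K=1$, so that $\mathbb E\zeta_b^2\le s_1^K$. Let $A=\{(\zeta_b+c)^2>M'\}$ and $u=\mathbb P(A)$. The expectation to be bounded equals
$$\mathbb E(\zeta_b+c)^21_{A^c}+M'u.$$
If $u\ge1/2$, the second term alone is at least $s_1^K$, which suffices.

If $u<1/2$, keep $A$ fixed and minimize the first term over $c$. This gives
$$\mathbb E(\zeta_b+c)^21_{A^c}\ge\mathbb E\zeta_b^21_{A^c}-\frac{(\mathbb E\zeta_b1_{A^c})^2}{1-u}.$$
By (11), $\mathbb E\zeta_b^21_{A^c}\ge\vartheta\,\mathbb E\zeta_b^2-Mu$. Since $\zeta_b$ is centered, $(\mathbb E\zeta_b1_{A^c})^2=(\mathbb E\zeta_b1_A)^2\le us_1^K$. The right side is therefore at least $\vartheta\,\mathbb E\zeta_b^2-M'u$. ∎
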